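# Accelerating Rank-Based Zeroth-order Algorithms on Smooth Functions with a Fixed Step-Size Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-based zeroth-order (ZO) algorithm samples Gaussian points around its iterate and combines them with weights that depend only on their order. Ye (2025) states a query complexity of $\widetilde O(d\kappa\log\frac1\varepsilon)$ for such an algorithm on $L$-smooth, $\mu$-strongly convex functions, where $\kappa=L/\mu$. Long steps improve the dependence on $\kappa$ for gradient descent, but they are proportional to the gradient norm, which a ranking does not reveal.

We show that the same algorithm can nevertheless be accelerated. We construct a step-size schedule, fixed in advance from $\kappa$ and a bound $R$ on the initial distance, with which it needs only $\widetilde O(d\kappa^{0.99}\log\frac{LR^2}{\varepsilon})$ rank queries, with high probability, on every function in the class. It uses no function values, momentum or step-size adaptation. The construction also shows that normalized gradient descent with predetermined step lengths minimizes smooth convex functions in $O((LR^2/\varepsilon)^{0.99})$ steps. Finally, we prove that abrupt jumps are necessary: with $N$ samples per iteration, a rule whose step size grows by at most a factor $A$ per iteration needs $\Omega(\kappa\sqrt{dN}/A)$ queries.

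## 1 Introduction

Evolution strategies optimize a function by sorting random candidates and moving toward the better ones. They are used when gradients are unavailable and the numerical scale of the objective is unreliable. Their simplest form samples isotropically and keeps only a point and a step size.

The explicit guarantees for this form are linear in the condition number. Jägersküpper (2006) proves that the (1+1) strategy with the one-fifth rule takes $\Theta(d\kappa)$ evaluations to halve the error on a quadratic with two eigenvalues. Morinaga et al. (2021) extend the upper bound to all convex quadratics. For strategies that recombine several samples, Gissler (2026) proves local linear convergence.

Ye (2025) considers the algorithm that gives positive weight to the best quarter of the samples and negative weight to the worst quarter. The stated complexity matches, up to logarithms, that of the unaccelerated value-based method of Nesterov and Spokoiny (2017). The step size, however, is computed from $\nabla f$ and from values of $f$. We take the algorithm from that paper but none of its analysis. (Its order-statistic lemma applies a Chernoff bound in the wrong direction: the upper quartile of a large Gaussian sample is near $0.67$, not above $2$.)

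In contrast, gradient descent can be accelerated by its step sizes alone. This is classical for quadratics (Young, 1953; see Agarwal et al., 2021). Altschuler and Parrilo (2025) prove it for smooth strongly convex functions with the silver schedule, and Zhang and Jiang (2024) and Grimmer et al. (2024) give rules for composing such schedules. These arguments need steps proportional to the gradient, so that an overshoot produces a large gradient and hence a large correction. A rank-based step has no such feedback. It approximates a *normalized* gradient step, for which the standard bound on smooth convex functions is $O(LR^2/\varepsilon)$ (see Grimmer, 2019).

Comparisons do permit acceleration with a more elaborate algorithm. Richtárik and Mahran (2026) obtain the accelerated rate using a memory vector and adaptively chosen steps. Our question is whether the plain rank-based update, with nothing added, is limited to $d\kappa$ queries. Our contributions are as follows.

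- **Acceleration from ranks alone.** With a predetermined schedule, Ye's algorithm needs $\widetilde O(d\kappa^{0.99}\log\frac{LR^2}\varepsilon)$ queries on smooth strongly convex functions, and $\widetilde O(d(LR^2/\varepsilon)^{0.99})$ on smooth convex functions (Corollary 3).
- **Acceleration of normalized gradient descent.** The same schedule works for exact normalized gradients (Corollary 4). To our knowledge, no polynomial speedup from predetermined step lengths alone was known for this method on these classes.
- **A lower bound for gradual rules.** Step sizes that grow by a bounded factor per iteration need a number of queries linear in $\kappa$, even if they are chosen adaptively (Theorem 2).

The exponent $0.99$ is not optimized, and we do not determine the best one. The hidden constants are far too large for practical use.

## 2 Notation and Preliminaries

Norms are Euclidean. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithms. We minimize $f:\mathbb R^d\to\mathbb R$ starting from $x_0$.

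**Assumption 1.** The function $f$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

**Assumption 2.** The function $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

Let $S_\tau x$ be the solution at time $\tau$ of the gradient flow $\dot x=-\nabla f(x)$ started at $x$. The map $S_\tau$ is nonexpansive, and both $f(S_\tau x)$ and $\|\nabla f(S_\tau x)\|$ are nonincreasing in $\tau$ (Brézis, 1973).

A pair of points $(x,x')$ has a **certificate** $(\tau,e)$ on a set $\mathcal B$ if
$$
\|x'-y\|^2+2\tau\big(f(x')-f(y)\big)+\tau^2\big(\|\nabla f(x')\|^2-e\big)\le\|x-y\|^2\quad\text{for all }y\in\mathcal B. \tag{2.1}
$$
The pair $(x,S_\tau x)$ has the certificate $(\tau,0)$ on $\mathbb R^d$ (Lemma 11). By convexity, the first two terms of (2.1) sum to at least $-\tau^2\|\nabla f(y)\|^2$. A certificate therefore implies
$$
\|\nabla f(x')\|^2\le\|\nabla f(y)\|^2+\|x-y\|^2/\tau^2+e\quad\text{for all }y\in\mathcal B. \tag{2.2}
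$$

A **word** is a finite sequence of positive step lengths. Its **length** is the sum of its entries, and its **cost** is the number of entries. Juxtaposition and powers denote concatenation and repetition.

## 3 Algorithm Description

> **Algorithm 1** (Ye, 2025, with equal weights)
>
> **Input:** $x_0$, a radius $\alpha>0$, a sample size $N$ divisible by $4$, and step sizes $\eta_t$.
>
> For $t=0,\dots,T-1$:
> 1. Draw independent $u_1,\dots,u_N\sim\mathcal N(0,I_d)$.
> 2. Obtain the order $f(x_t+\alpha u_{(1)})\le\dots\le f(x_t+\alpha u_{(N)})$ from the rank oracle.
> 3. Set $D_t=\frac4N\big(\sum_{k\le N/4}u_{(k)}-\sum_{k>3N/4}u_{(k)}\big)$ and $x_{t+1}=x_t+\eta_tD_t$.
>
> **Output:** the best of $x_0,\dots,x_T$, found by one more ranking.

Only the output rule differs from Ye's. Each ranked point counts as one query.

For $N$ independent standard normal variables, let $X$ be the mean of the largest quarter minus the mean of the smallest quarter, and let $\bar X=\mathbb EX$. We specify step lengths $r_t$ and use $\eta_t=r_t/\bar X$.

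The idea behind the schedule is that, while the gradient norm is almost constant, fixed step lengths act like fixed gradient step sizes, so silver-type long steps are safe. If they fail, a nearby point has a noticeably smaller gradient. A later phase of shorter steps then lowers the gradient norm of the iterate. In both cases a potential $f+\lambda\|\nabla f\|$ decreases. We nest this construction, so that the speedups of the levels multiply while the sample size is paid for only once.

Fix $K\ge K_0$, where $K_0$ is a large absolute constant. Let $\Lambda=\lceil300\log K\rceil$, and let $q$ be the least integer with $b:=2.4^q\ge\Lambda^{1000}$. Thus $b=(\log K)^{O(1)}$ and $2^q\le b^{0.792}$. We take $K_0$ so large that $K\ge b^5$ and that the absolute constants in Section 4.2 are at most $\Lambda\le b^{0.001}$. Set
$$
\omega=b^{0.21},\qquad \beta=b^{-2.05},\qquad M=\lceil b^{2.5}\rceil,\qquad \theta=b^{-6.6}.
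$$
Let $J$ be the largest integer with $b^{20J+5}\le K$. Each level $j\le J$ has the following parameters.

| | step bound $s_j$ | scale $P_j$ | weight $\lambda_j$ | threshold $\gamma_j$ | cost rate $c_j$ |
|---|---|---|---|---|---|
| $j\le0$ | $\omega^j$ | $s_j$ | $0$ | $2$ | $\omega^{-j}$ |
| $j\ge1$ | $b^{20j}$ | $Ms_j$ | $P_j/\beta$ | $2^{j+1}$ | $b^{-0.205j}$ |

Note that $s_{j-1}\le s_j/\omega$, $c_{j-1}\le\omega c_j$, and $P_j,\lambda_j\le b^5s_j$. Call $(j,\ell)$ **admissible** if $b^5\le\ell/s_j\le K^2$ and $\ell\le K^2$.

We define words $\mathsf W_j$ recursively, starting with $\mathsf W_j=(s_j)$ for $j\le0$. For admissible $(j,\ell)$, define a **run** and, when $j\ge0$, a **cleaner**:
$$
\mathsf R_j(\ell)=\mathsf W_j^{\lceil\Lambda\ell/P_j\rceil},\qquad
\mathsf C_j(\ell)=\mathsf R_j(\ell)\,\mathsf R_{j-1}(\ell/\omega)\cdots\mathsf R_{j-\Lambda+1}(\ell/\omega^{\Lambda-1}).
$$
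For $0\le j<J$, put $\ell=b^{19}s_j$, so that $b\ell=s_{j+1}$. Define the **blocks** $\mathsf B_0,\dots,\mathsf B_q$ and the next word by
$$
\mathsf B_0=\mathsf R_j(\ell)\,\mathsf C_j(\theta\ell),\qquad
\mathsf B_{i+1}=\mathsf B_i\,(0.4\cdot2.4^i\ell)\,\mathsf B_i,\qquad
\mathsf W_{j+1}=\mathsf B_q^M\,\mathsf C_j(P_{j+1}/\omega). \tag{3.1}
$$
Every run occurring in these definitions is admissible. Finally, the schedule $\mathsf S(R,K)$ is the run $\mathsf R_J(\gamma_JK)$ with every entry multiplied by $R/(\gamma_JK)$.

## 4 Convergence Analysis and Query Complexities

We first identify events on which Algorithm 1 behaves like normalized gradient descent and stays close to a gradient flow. On these events, a deterministic argument proves that each $\mathsf W_j$ decreases its potential. The complexity bounds and the lower bound follow.

### 4.1 Events

Write $g_t=\nabla f(x_t)$. The **ideal process** uses the same samples as Algorithm 1 but sorts them by $\langle g_t,u_i\rangle$. It stops if $g_t=0$, and the events below concern the steps before it stops. Until the two processes are compared, $x_t$ denotes the ideal one. Define $\xi_t$ and $h_t$ by
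$$
x_{t+1}=x_t-r_t\Big(\frac{g_t}{\|g_t\|}+\xi_t\Big)=x_t-h_tg_t-r_t\xi_t,\qquad h_t=\frac{r_t}{\|g_t\|}.
$$
We call $\tau_{a,c}=\sum_{t=a}^{c-1}h_t$ the **time** elapsed between $x_a$ and $x_c$. Consider the events
$$
\begin{aligned}
\mathcal E_1&=\{\|\xi_t\|\le b^{-8}\text{ for all }t<T\},\\
\mathcal E_2&=\Big\{\|x_c-S_{\tau_{a,c}}x_a\|^2\le4\textstyle\sum_{t=a}^{c-1}r_t^2\text{ for all }0\le a<c\le T\Big\},\\
\mathcal E_3&=\{\text{the two rankings at }x_t\text{ agree whenever }t<T\text{ and }\|g_t\|\ge\varepsilon/(2R)\}.
\end{aligned}
$$
A trajectory satisfying the conditions in $\mathcal E_1$ and $\mathcal E_2$ is called **regular**.

**Lemma 1.** *Given the past, $D_t$ is distributed as $-Xg_t/\|g_t\|+\sqrt{8/N}\,w$, where $w$ is standard Gaussian on $g_t^\perp$ and independent of $X$. Moreover, $1\le\bar X\le\sqrt8$. The vector $\bar X\xi_t$ is centered and is distributed as a $\sqrt{8/N}$-Lipschitz function of a standard Gaussian vector.*

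*Proof.* We use the usual decomposition for evolution strategies (Beyer, 2001). The ideal ranking depends only on the components of the samples along $g_t$, and the orthogonal components are independent of these. The weight vector has squared norm $8/N$, which gives the law of $D_t$. Sorting is nonexpansive, so $X$ is $\sqrt{8/N}$-Lipschitz in the underlying normal variables $z_1,\dots,z_N$. Finally,
$$
\frac4N\sum_{i=1}^{N/4}|z_{2i}-z_{2i-1}|\le X\le\sqrt{8/N}\,\|z\|,
$$
so $2/\sqrt\pi\le\bar X\le\sqrt8$. ∎

**Lemma 2.** *Let the lengths $r_t$ be predetermined, let $0<\delta<1$, and suppose that*
$$
N\ge100\,b^{16}\Big(d+\log\frac T\delta\Big),\qquad \alpha\le\frac{\delta\varepsilon}{LRN^3T}. \tag{4.1}
$$
*Then $\Pr(\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3)\ge1-\delta$.*

*Proof.* By Lemmas 1 and 9,
$$\Pr\big(\|\xi_t\|>\sqrt{8/N}(\sqrt d+u)\big)\le e^{-u^2/2}.$$
Taking $u^2=2\log(4T/\delta)$ shows that $\mathcal E_1$ fails with probability at most $\delta/4$.

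For $\mathcal E_2$, fix $a<c$. Put $V=\sum_{t=a}^{c-1}r_t^2$, $y_t=S_{\tau_{a,t}}x_a$ and $z_t=x_t-h_tg_t-y_{t+1}$. The vector $z_t$ is determined before step $t$. Lemma 11 and the update give
$$
\|z_t\|^2\le\|x_t-y_t\|^2+r_t^2,\qquad
\|x_{t+1}-y_{t+1}\|^2=\|z_t\|^2-2r_t\langle\xi_t,z_t\rangle+r_t^2\|\xi_t\|^2. \tag{4.2}
$$
The martingale increments $-2r_t\langle\xi_t,z_t\rangle\mathbf 1\{\|z_t\|^2\le5V\}$ are conditionally sub-Gaussian, with total variance proxy at most $160V^2/N$. Their partial sums therefore stay below $2V$, except with probability $e^{-N/80}$. If they do and $\mathcal E_1$ holds, induction in (4.2) shows that every indicator equals one and that $\|x_t-y_t\|^2\le4V$ for $a\le t\le c$. A union bound over $(a,c)$ adds at most $T^2e^{-N/80}\le\delta/4$.

For $\mathcal E_3$, all samples satisfy $\|u_i\|^2\le N$, except with probability $NTe^{-N/8}\le\delta/8$. The Taylor remainders then lie in $[0,L\alpha^2N/2]$. If $\|g_t\|\ge\varepsilon/(2R)$, the rankings can differ only if some pair satisfies
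$$
\big|\langle g_t/\|g_t\|,\,u_i-u_k\rangle\big|\le L\alpha NR/\varepsilon\le\delta/(N^2T).
$$
The inner product is $\mathcal N(0,2)$. Summing over pairs and iterations gives probability at most $\delta/(2\sqrt\pi)$. The four failure probabilities sum to less than $\delta$. ∎

### 4.2 Descent Analysis

In this subsection $L=1$, and we fix a regular trajectory with nonzero gradients. A word **leads from $x$ to $x'$** if it is the sequence of step lengths between these two iterates. Its iterates include both endpoints.

**Lemma 3.** *The entries of $\mathsf W_j$, $\mathsf R_j(\ell)$ and $\mathsf C_j(\ell)$ are at most $s_j$. Their lengths are at most $2P_j$, $4\Lambda\ell$ and $8\Lambda\ell$, respectively. Their costs are at most $c_jP_j$, $2\Lambda c_j\ell$ and $2\Lambda^2c_j\ell$. The block $\mathsf B_q$ in (3.1) has length at most $1.1s_{j+1}$.*

*Proof.* The claims for $\mathsf W_j$ are immediate when $j\le0$. The claims for runs and cleaners follow from those for $\mathsf W_i$ with $i\le j$, using $P_j\le\ell$ and $c_{j-1}\le\omega c_j$.

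In (3.1), $\mathsf B_0$ has length at most $5\Lambda\ell$ and cost at most $3\Lambda c_j\ell$. The block $\mathsf B_q$ consists of $2^q$ copies of $\mathsf B_0$ and $2^q-1$ further entries, whose sum is at most $b\ell$. Its length is thus at most $1.1b\ell$. Since $c_j\ell\ge1$, its cost is at most $4\Lambda2^qc_j\ell$. It follows that $\mathsf W_{j+1}$ has length at most $2P_{j+1}$ and cost at most
$$
(4\Lambda b^{-0.208}+2\Lambda^2b^{-0.21})\,c_jP_{j+1}\le c_{j+1}P_{j+1}.\qquad∎
$$

By $\mathcal E_2$, an iterate of $\mathsf R_j(\ell)$ differs from the flow started at any earlier iterate of that run by at most
$$
4\sqrt{\Lambda\ell s_j}\le\ell/4. \tag{4.3}
$$

Our goal is the following descent property.

> **(D$_j$)** If $\mathsf W_j$ leads from $x$ to $x'$ and $G=\|\nabla f(x)\|\ge\gamma_j$, then
> $$f(x')+\lambda_j\|\nabla f(x')\|\le f(x)+\lambda_jG-P_jG/8.$$

We first show what this property implies for runs and cleaners.

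**Lemma 4.** *Assume (D$_j$). Let $\mathsf R_j(\ell)$ start at $x$, and suppose all its iterates have gradient norm at least $\gamma_j$.*

*(a) Its iterates are not contained in any ball of radius $3\ell$.*

*(b) If $\|x-y\|\le\ell$ and $\|\nabla f(y)\|\le G$ with $G>0$, then the run takes time at least $\ell/G$.*

*Proof.* Suppose a closed ball $\mathcal B$ of radius $3\ell$ contains the iterates. Let $p_0,\dots,p_m$ be the endpoints of the copies of $\mathsf W_j$. Put $G_i=\|\nabla f(p_i)\|$ and
$$\Phi_i=f(p_i)-\min_{\mathcal B}f+\lambda_jG_i.$$
Convexity and $\lambda_j\le\ell$ give $0\le\Phi_i\le7\ell G_i$. By (D$_j$), $\Phi_{i+1}\le(1-P_j/(56\ell))\Phi_i$. Hence
$$
P_jG_{m-1}/8\le\Phi_{m-1}\le7\ell G_0\,e^{-(\Lambda-1)/56}.
$$
Smoothness and $G_{m-1}\ge2$ give $G_0\le(1+3\ell)G_{m-1}$. Therefore
$$e^{(\Lambda-1)/56}\le56(\ell/P_j)(1+3\ell)\le224K^4,$$
which contradicts the choice of $\Lambda$. This proves (a).

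Suppose the run takes time less than $\ell/G$. By (4.3) and nonexpansiveness, an iterate $p$ reached at time $\tau$ satisfies
$$
\|p-y\|\le\|p-S_\tau x\|+\|S_\tau x-S_\tau y\|+G\tau\le3\ell.
$$
This contradicts (a) and proves (b). ∎

The next lemma shows that a cleaner brings the gradient norm almost down to that of any nearby point, however large it was at the start.

**Lemma 5.** *Assume (D$_i$) for all $i\le j$. Let $\mathsf C_j(\ell)$ lead from $x$ to $x'$. If $\|x-y\|\le\rho\le\ell$ and $G\ge\max\{\gamma_j,\|\nabla f(y)\|\}$, then*
$$
\|\nabla f(x')\|\le G\big(1+\rho^2/\ell^2+bs_j/\ell\big).
$$

*Proof.* Let $\ell_i=\ell/\omega^i$, and let the run $\mathsf R_{j-i}(\ell_i)$ lead from $p_i$ to $p_{i+1}$. Set $\rho_0=\rho$, $G_0=G$ and
$$
\rho_{i+1}=4\sqrt{\Lambda\ell_is_{j-i}},\qquad G_{i+1}=G_i\sqrt{1+\rho_i^2/\ell_i^2}.
$$
For $i\ge1$ we have $\rho_i^2/\ell_i^2\le16\Lambda\omega^2s_j/\ell\le1$. Starting with $y_0=y$, we construct points $y_i$ with $\|p_i-y_i\|\le\rho_i$ and $\|\nabla f(y_i)\|\le G_i$.

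If some iterate of run $i$ has gradient norm below $\gamma_{j-i}$, let $y_{i+1}$ be the flow from that iterate over the remaining time of the run. Otherwise the run takes time $\tau\ge\ell_i/G_i$ by Lemma 4(b). We then take $y_{i+1}=S_\tau p_i$ and apply (2.2) at $y_i$. In both cases $\|\nabla f(y_{i+1})\|\le G_{i+1}$, and (4.3) gives the distance bound.

At the end, smoothness gives $\|\nabla f(x')\|\le G_\Lambda+\rho_\Lambda$. Here $\rho_\Lambda\le\ell2^{-\Lambda}\le1/\ell$ and
$$G_\Lambda\le G\Big(1+\frac{\rho^2}{2\ell^2}\Big)\exp\big(8\Lambda^2\omega^2s_j/\ell\big).$$
The result follows from $8\Lambda^2\omega^2\le b^{0.43}$ and $s_j/\ell\le b^{-5}$. ∎

Certificates can be joined across a long step. The next lemma adapts the composition rule behind silver schedules (Altschuler and Parrilo, 2025; Zhang and Jiang, 2024; Grimmer et al., 2024) to approximate gradient flows.

**Lemma 6.** *Suppose $(p_0,p_1)$ and $(p_2,p_3)$ have certificates $(\tau_1,e)$ and $(\tau_2,e)$, with $e\ge0$, on a set $\mathcal B$ containing $p_1$ and $p_3$. Suppose $p_2=p_1-h\nabla f(p_1)$ with $0<h\le(\sqrt2-1)\min\{\tau_1,\tau_2\}$. Then $(p_0,p_3)$ has the certificate $(\tau_1+h+\tau_2,\,2e)$ on $\mathcal B$.*

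*Proof.* Put
$$g=\nabla f(p_1),\quad a_1=\|g\|^2,\quad a_3=\|\nabla f(p_3)\|^2-e,\quad \Delta=f(p_1)-f(p_3),\quad v=\frac{p_2-p_3}{\tau_2}.$$
The second certificate at $y=p_3$, the same certificate at $y=p_1$, and convexity give, respectively,
$$
\|v\|^2\ge a_3,\qquad 2\Delta\ge2h\langle g,v\rangle+\tau_2(\|v\|^2+a_3),\qquad \Delta\le ha_1+\tau_2\langle g,v\rangle.
$$
Eliminate $\Delta$ and use $2\langle g,v\rangle\le a_1+\|v\|^2$. This gives $h\|v\|^2+\tau_2a_3\le(\tau_2+h)a_1$, so $a_3\le a_1$. Eliminating $\langle g,v\rangle$ instead gives
$$(\tau_2-h)\Delta\ge\tau_2^2a_3-h^2a_1.$$

Let $\tau=\tau_1+h+\tau_2$. Add the two certificates and the convexity inequality
$$\|p_2-y\|^2+2h\big(f(p_1)-f(y)\big)\le\|p_1-y\|^2+h^2a_1.$$
The result is
$$
\|p_3-y\|^2+2\tau\big(f(p_3)-f(y)\big)+U\le\|p_0-y\|^2+e\tau_1^2,
$$
where
$$
\begin{aligned}
U&=2(\tau_1+h)\Delta+(\tau_1^2-h^2)a_1+\tau_2^2a_3\\
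&\ge\tau^2a_3+(\tau_1+h)\Big(\tau_1-h-\frac{2h^2}{\tau_2-h}\Big)(a_1-a_3).
\end{aligned}
$$
Both $\tau_1-h$ and $\tau_2-h$ are at least $\sqrt2h$, so $U\ge\tau^2a_3$. Since $\tau_1\le\tau$, the claim follows. ∎

We now show that a block makes full progress when no nearby point has a noticeably smaller gradient.

**Lemma 7.** *Let $0\le j<J$ and assume (D$_i$) for all $i\le j$. Fix $G\ge2\gamma_j$ and put*
$$E(y)=\|\nabla f(y)\|^2-(1-\beta)^2G^2.$$
*Let the block $\mathsf B_q$ of (3.1) lead from $p$ to $p'$. Suppose that $E(p)\le3\beta G^2$, and that $E>0$ at every point within distance $s_{j+1}$ of an iterate of the block. Then*
$$
E(p')\le E(p)+b^{-4.7}G^2,\qquad f(p')\le f(p)-s_{j+1}G/4.
$$

*Proof.* Let $\ell=b^{19}s_j$, and let $\mathcal B$ be the ball of radius $4b\ell$ around $p$. By Lemma 3, it contains every point within distance $s_{j+1}$ of an iterate of the block. For $0\le i\le q$, define
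$$
t_i=0.98\cdot2.4^i\ell/G,\qquad e_i=2^ib^{-5.5}G^2,\qquad H_i=\big(4\cdot2.4^{2(q-i)}-1\big)\beta G^2.
$$
Then $e_i\le b^{-4.7}G^2\le\beta G^2$ and $H_i\le4b^{-0.05}G^2\le G^2/100$. For $i\ge1$ we also have
$$
2.4^2H_i+e_{i-1}\le H_{i-1}. \tag{4.4}
$$

*Claim.* Let a copy of $\mathsf B_i$ inside the block lead from $x$ to $x'$. Suppose $u,y\in\mathcal B$ satisfy
$$
\|x-u\|\le\theta\ell,\qquad E(y)\ge0,\qquad E(y)+\|u-y\|^2/t_i^2\le H_i.
$$
Then $(u,x')$ has a certificate $(\tau,e_i)$ on $\mathcal B$ with $\tau\ge t_i$.

*The case $i=0$.* The hypotheses give $\|\nabla f(y)\|\le1.01G$ and $\|x-y\|\le\ell$. Since $E>0$ at the iterates, their gradient norms exceed $\gamma_j$. By Lemma 4(b), the run $\mathsf R_j(\ell)$ takes time $\tau\ge\ell/(1.01G)\ge t_0$.

Let $z=S_\tau x$. By (4.3), it lies within $4\sqrt\Lambda\,b^{-9.5}\ell\le\theta\ell$ of the end of the run. Thus $E(z)>0$, and together with (2.2) this gives $\gamma_j\le\|\nabla f(z)\|\le2G$. Lemmas 5 and 3, applied to $\mathsf C_j(\theta\ell)$, give
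$$
\|\nabla f(x')\|\le(1+17\Lambda b^{-5.8})\|\nabla f(z)\|,\qquad \|x'-z\|\le17\Lambda\theta\ell.
$$
Take the certificate $(\tau,0)$ of $(x,z)$, and replace $x$ by $u$ and $z$ by $x'$. The terms change as follows.

- The squared distances change by $O(\Lambda b\theta\ell^2)$, since $\mathcal B$ has diameter $8b\ell$.
- The value increases by at most $\|\nabla f(x')\|\,\|x'-z\|=O(\Lambda\theta\ell G)$.
- The squared gradient norm increases by $O(\Lambda b^{-5.8}G^2)$.

Since $\ell\le1.01G\tau$, the total error is $O(\Lambda b^{-5.6})G^2\tau^2\le e_0\tau^2$.

*The case $i\ge1$.* By (4.4), the first copy of $\mathsf B_{i-1}$ satisfies the hypotheses with the same $u$ and $y$. Let it end at $p_1$. By induction, (2.2) and (4.4),
$$0<E(p_1)\le2.4^2H_i+e_{i-1}\le H_{i-1}.$$
In particular, $0.99G\le\|\nabla f(p_1)\|\le1.01G$. The time $h=0.4\cdot2.4^{i-1}\ell/\|\nabla f(p_1)\|$ of the middle step therefore satisfies
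$$
0.4\,t_{i-1}\le h\le\frac{0.4}{0.98\cdot0.99}\,t_{i-1}\le(\sqrt2-1)\,t_{i-1}.
$$
Put $u'=p_1-h\nabla f(p_1)$ and $y'=S_hp_1$. Both lie within $s_{j+1}$ of $p_1$, so they belong to $\mathcal B$, and $E(y')>0$. By $\mathcal E_1$, the next iterate is within $b^{-8}\cdot b\ell\le\theta\ell$ of $u'$. Lemma 11 gives $\|u'-y'\|^2\le h^2(E(p_1)-E(y'))$, and hence
$$E(y')+\|u'-y'\|^2/t_{i-1}^2\le E(p_1)\le H_{i-1}.$$
So the second copy satisfies the hypotheses with $u'$ and $y'$. Lemma 6 joins the two certificates into one with error $2e_{i-1}=e_i$ and with $\tau\ge2.4\,t_{i-1}=t_i$. This proves the claim.

Apply the claim with $i=q$ and $u=y=p$. Inequality (2.2) at $y=p$ gives the first conclusion. Inequality (2.1) at $y=p$ gives
$$f(p)-f(p')\ge\tfrac12t_q\big((1-\beta)^2G^2-e_q\big)\ge s_{j+1}G/4.\qquad∎$$

**Lemma 8.** *Property (D$_j$) holds for every $j\le J$.*

*Proof.* For $j\le0$, the word is a single step of length $s_j\le1$, and $G\ge2$. Smoothness and $\mathcal E_1$ give
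$$f(x')\le f(x)-(1-b^{-8})s_jG+\tfrac12(1+b^{-8})^2s_j^2\le f(x)-s_jG/8.$$

Now let $j\ge0$ and assume (D$_i$) for all $i\le j$. Let $\mathsf W_{j+1}$ lead from $x$ to $x'$, with $G=\|\nabla f(x)\|\ge\gamma_{j+1}=2\gamma_j$. Write $P=P_{j+1}$. By $\mathcal E_2$ and Lemma 3, each iterate of this word differs from the flow started at any earlier one by at most $3P/\sqrt M$.

Let $\mathcal U$ be the set of points within distance $s_{j+1}$ of an iterate of the part $\mathsf B_q^M$. For $y\in\mathcal U$, nonexpansiveness shows that the final cleaner starts within $4P/\sqrt M$ of a point on the flow from $y$. Moreover,
$$16\omega^2/M+bs_j\omega/P\le17b^{-2.08}\le\beta/100.$$
Lemma 5 therefore gives
$$
\|\nabla f(x')\|\le(1+\beta/100)\max\{\gamma_j,\|\nabla f(y)\|\}\quad\text{for all }y\in\mathcal U. \tag{4.5}
$$
Taking $y=x$ gives $\|\nabla f(x')\|\le(1+\beta/100)G$. Since $f$ decreases along flows, convexity now shows that every iterate $p$ of the word satisfies
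$$
f(x')\le f(p)+\|\nabla f(x')\|\cdot3P/\sqrt M\le f(p)+PG/100. \tag{4.6}
$$
Recall that $\lambda_{j+1}=P/\beta$. There are two cases.

*Some $y\in\mathcal U$ has $\|\nabla f(y)\|\le(1-\beta)G$.* Then (4.5) gives $\|\nabla f(x')\|\le(1-0.9\beta)G$. By (4.6) with $p=x$, the potential decreases by at least $(0.9-0.01)PG$.

*No such point exists.* We have $E(x)\le2\beta G^2$ and $Mb^{-4.7}\le\beta$, so Lemma 7 applies to each of the $M$ blocks in turn. Together they decrease $f$ by at least $PG/4$. By (4.5) and (4.6), the potential decreases by at least $(0.25-0.02)PG$.

In both cases the decrease exceeds $PG/8$. ∎

### 4.3 Main Theorems and Query Complexities

The first theorem describes one pass through the schedule.

**Theorem 1.** *The schedule $\mathsf S(R,K)$ has at most $K^{0.9898}(\log K)^{O(1)}$ entries, and they satisfy $2(\sum_tr_t^2)^{1/2}\le R/4$. Under Assumption 1, every regular trajectory that follows it contains an iterate with*
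$$\|\nabla f(x_t)\|\le LR/K.$$
*If Assumption 2 also holds and $K\ge4\kappa$, then its last iterate is within distance $R/2$ of $x^*$.*

*Proof.* Put $\ell=\gamma_JK$. Since $b^{20J}>K/b^{25}$, Lemma 3 bounds the number of entries by
$$
2\Lambda c_J\ell=4\Lambda K(2b^{-0.205})^J\le4\Lambda Kb^{-0.204J}\le4\Lambda bK^{0.9898}.
$$
The bound on $\sum r_t^2$ follows by rescaling the calculation in (4.3).

If the process stops at a zero gradient, the remaining claims are immediate. Otherwise let $\upsilon=R/\ell$ and replace $f$ by $x\mapsto f(\upsilon x)/(L\upsilon^2)$. This function is $1$-smooth, and the rescaled trajectory is regular and follows $\mathsf R_J(\ell)$. By (4.3), it stays within $5\ell/4$ of the minimizer. Lemmas 8 and 4(a) give an iterate with gradient norm below $\gamma_J$. In the original units, this bound is $L\upsilon\gamma_J=LR/K$.

Under Assumption 2, that iterate is within $\kappa R/K\le R/4$ of $x^*$. The flow from it stays within this distance, and the last iterate is within $R/4$ of that flow. ∎

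The schedule contains very large jumps between consecutive entries. The second theorem shows that polynomially large jumps cannot be avoided.

**Theorem 2.** *Let $d\ge10$, $A\ge1$ and $\kappa\ge128A$. There are a quadratic $f$ and a point $x_0$, satisfying Assumptions 1 and 2 with $\|x_0-x^*\|=R$, for which the following holds. Consider any rule that chooses $\eta_t>0$ from $f$ and the earlier iterates, samples and rankings, subject to $\eta_0\le AR$ and $\eta_{t+1}\le A\eta_t$. If*
$$NT\le\frac{\kappa\sqrt{dN}}{72A},$$
*then for all sufficiently small $\alpha$, with probability at least $1/3$, Algorithm 1 has $\|x_t-x^*\|>R/4$ for all $t\le T$.*

*Proof.* Write $x=(y,z)\in\mathbb R^5\times\mathbb R^{d-5}$. Take $f(x)=\frac\mu2\|y\|^2+\frac L2\|z\|^2$ and $\|y_0\|=\|z_0\|=R/\sqrt2$. As $\alpha\to0$, the first $T$ steps of Algorithm 1 agree with the ideal process with probability tending to one. It suffices to prove the claim for that process with probability $1/2$.

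We first bound the elapsed time. We have $h_0\le4A/L$. Take a $(d-6)$-dimensional subspace of the second block that is orthogonal to $z_t$. It is also orthogonal to $g_t$, so Lemma 1 gives $\|z_{t+1}\|\ge\eta_t\sqrt{8/N}\,\chi$, where $\chi^2$ is chi-squared with $d-6$ degrees of freedom. Hence $h_{t+1}\le A\sqrt N/(L\chi)$. Since $\mathbb E\chi^{-2}=1/(d-8)\le5/d$,
$$
\mathbb E\sum_{t<T}\mu h_t\le\frac A\kappa\Big(4+T\sqrt{5N/d}\Big)\le\frac1{16}.
$$
By Markov's inequality, $\sum_{t<T}\mu h_t\le1/4$ with probability at least $3/4$.

Next we show that the noise does not help the first block. Put $v=8\eta_t^2/N$. By Lemma 1, the coordinate of $y_{t+1}$ along $y_t$ is $(1-\mu h_t)\|y_t\|+\zeta$, where $\zeta$ is a centered $\sqrt v$-Lipschitz function of Gaussians. The other four coordinates are independent $\mathcal N(0,v)$ variables, independent of $\zeta$. By Lemma 10,
$$Z_t=\|y_t\|^{-2}\prod_{k<t}(1-\mu h_k)^2$$
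is a nonnegative supermartingale. So $\max_{t\le T}Z_t\le4Z_0$ with probability at least $3/4$.

When both events hold, $\|y_t\|\ge\frac12\cdot\frac34\|y_0\|>R/4$ for all $t\le T$. ∎

We now convert Theorem 1 into query complexities. In both corollaries, $0<\varepsilon\le LR^2/2$.

**Corollary 3.** *Let Assumption 1 hold and let $0<\delta<1$. Run Algorithm 1 with $\eta_t=r_t/\bar X$, where the $T$ lengths $r_t$ are specified below. Let $N$ be the smallest multiple of $4$ allowed by (4.1), and let $\alpha$ satisfy (4.1). With probability at least $1-\delta$, the output $\hat x$ satisfies $f(\hat x)-f(x^*)\le\varepsilon$.*

*(a) Under Assumption 2, take $K=\max\{K_0,4\kappa\}$ and $m=\lceil\frac12\log_2(LR^2/\varepsilon)\rceil$. Concatenate $\mathsf S(2^{-k}R,K)$ for $k=0,\dots,m-1$. The number of queries is*
$$
O\Big(\Big(d+\log\frac m\delta\Big)\,\kappa^{0.99}\log\frac{LR^2}\varepsilon\Big).
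$$

*(b) Without Assumption 2, use $\mathsf S(R,K)$ with $K=\max\{K_0,2LR^2/\varepsilon\}$. The number of queries is*
$$
O\Big(\Big(d+\log\frac1\delta\Big)\Big(\frac{LR^2}\varepsilon\Big)^{0.99}\Big).
$$

*Proof.* Work on the event of Lemma 2. By $\mathcal E_2$ and Theorem 1, every ideal iterate lies within $R+\sum_k2^{-k}R/4\le2R$ of $x^*$. Hence
$$f(x_t)-f(x^*)\le2R\|g_t\|. \tag{4.7}$$

Some ideal iterate is $\varepsilon$-optimal. This is clear if the process stops. Otherwise, in case (a), Theorem 1 gives $\|x_T-x^*\|\le2^{-m}R$, and smoothness bounds the error by $\varepsilon$. In case (b), Theorem 1 gives an iterate with $\|g_t\|\le\varepsilon/(2R)$, and (4.7) applies.

Before the first $\varepsilon$-optimal iterate, (4.7) gives $\|g_t\|>\varepsilon/(2R)$. By $\mathcal E_3$, Algorithm 1 agrees with the ideal process up to that iterate, so its output is $\varepsilon$-optimal.

The number of queries is $NT+T+1$. The stated bounds follow from $K^{0.9898}(\log K)^{O(1)}=O(K^{0.99})$. ∎

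**Corollary 4.** *With the same step lengths, the iteration*
$$x_{t+1}=x_t-r_t\frac{\nabla f(x_t)}{\|\nabla f(x_t)\|}$$
*reaches an $\varepsilon$-optimal point within $O((LR^2/\varepsilon)^{0.99})$ steps under Assumption 1. If Assumption 2 also holds, it does so within $O(\kappa^{0.99}\log(LR^2/\varepsilon))$ steps.*

*Proof.* Here $\xi_t=0$, so (4.2) shows that the trajectory is regular. The argument for the ideal process in Corollary 3 applies. ∎

### 4.4 Discussion

**Ranks versus values.** Ye (2025) asks whether rankings suffice for efficient ZO optimization. Corollary 3 shows that they suffice for a polynomial speedup through step sizes, although the known accelerating schedules all use the gradient norm. The silver schedule has the better exponent $\log_{1+\sqrt2}2\approx0.7864$. We do not know whether predetermined step lengths can match it.

**Why is one level not enough?** A level reduces the number of iterations by about $b^{0.2}$, while the required accuracy of the directions raises $N$ by a factor $b^{16}$. A single level would therefore give a worse query bound. Lemma 5 restores the accuracy after each level, so the same $N$ serves all $J$ levels.

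**Can conventional step-size control achieve this?** Theorem 2 covers constant and decaying schedules, and every adaptive rule with a bounded multiplicative increase. For small sampling radii and an initial step of order at most $R$, these need a number of queries linear in $\kappa$. When $N\ge d$, they need $\Omega(d\kappa)$.

## 5 Conclusion

Linear dependence on the condition number is not a limit of the plain rank-based update. A predetermined schedule improves it polynomially on all smooth strongly convex functions, and the same schedule accelerates normalized gradient descent. Gradually increasing step sizes cannot do this. The optimal exponent for predetermined step lengths remains open, as does the design of a schedule with practical constants.

## References

- Agarwal, N., Goel, S., & Zhang, C. (2021). Acceleration via fractal learning rate schedules. *ICML*.
- Altschuler, J. M., & Parrilo, P. A. (2025). Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*.
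- Beyer, H.-G. (2001). *The Theory of Evolution Strategies*. Springer.
- Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.
- Gissler, A. (2026). Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.
- Grimmer, B. (2019). Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. *SIAM Journal on Optimization*.
- Grimmer, B., Shu, K., & Wang, A. L. (2024). Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.
- Jägersküpper, J. (2006). How the (1+1) ES using isotropic mutations minimizes positive definite quadratic forms. *Theoretical Computer Science*.
- Morinaga, D., Fukuchi, K., Sakuma, J., & Akimoto, Y. (2021). Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions. *GECCO*.
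- Nesterov, Y., & Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*.
- Peypouquet, J., & Sorin, S. (2010). Evolution equations for maximal monotone operators: Asymptotic analysis in continuous and discrete time. *Journal of Convex Analysis*.
- Richtárik, P., & Mahran, A. (2026). Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.
- Ye, H. (2025). Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithms on smooth functions. arXiv:2512.16200.
- Young, D. (1953). On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*.
- Zhang, Z., & Jiang, R. (2024). Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395.

## A Probability Tools

**Lemma 9** (Gaussian concentration; Boucheron et al., 2013). *Let $F$ be a real-valued $\sigma$-Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}F\le\sigma^2$, and $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2\sigma^2/2}$ for all real $s$. In particular, $\Pr(F>\mathbb EF+\sigma u)\le e^{-u^2/2}$ for $u\ge0$.*

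**Lemma 10.** *Let $\zeta$ be a centered $\sqrt v$-Lipschitz function of a standard Gaussian vector, and let $w\sim\mathcal N(0,vI_4)$ be independent of it. For every $a\ne0$,*
$$\mathbb E\big[\big((a+\zeta)^2+\|w\|^2\big)^{-1}\big]\le a^{-2}.$$

*Proof.* By the Clark–Ocone formula, $\zeta=\int_0^1\langle\phi_s,dB_s\rangle$ for a Brownian motion $B$ and an adapted process with $\|\phi_s\|^2\le v$. Let $u_s=a+\int_0^s\langle\phi,dB\rangle$. Let $w_s$ be an independent four-dimensional Brownian motion with variance rate $v$. Almost surely, $(u_s,w_s)$ never equals zero.

The function $\psi(u,w)=(u^2+\|w\|^2)^{-1}$ satisfies
$$\Delta_w\psi=-8u^2\psi^3\le0,\qquad \partial_u^2\psi+\Delta_w\psi=-2\psi^2\le0.$$
The Itô drift $\frac12(\|\phi_s\|^2\partial_u^2\psi+v\Delta_w\psi)$ is a nonnegative combination of these two quantities. Thus $\psi(u_s,w_s)$ is a nonnegative local supermartingale, and Fatou's lemma gives the result. ∎

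## B Useful Lemmas

Estimates of the following kind are standard in comparisons of gradient flows with their discretizations (Brézis, 1973; Peypouquet and Sorin, 2010).

**Lemma 11.** *Let $f$ be convex with a Lipschitz gradient. For $\tau>0$, the pair $(x,S_\tau x)$ has the certificate $(\tau,0)$ on $\mathbb R^d$. Moreover, for all $x,y$ and $h>0$,*
$$
\|x-h\nabla f(x)-S_hy\|^2\le\|x-y\|^2+h^2\big(\|\nabla f(x)\|^2-\|\nabla f(S_hy)\|^2\big).
$$

*Proof.* By convexity,
$$
\frac{d}{dt}\Big[\|S_tx-y\|^2+2t\big(f(S_tx)-f(y)\big)\Big]\le-2t\|\nabla f(S_tx)\|^2.
$$
Integrate over $[0,\tau]$ and use that the gradient norm is nonincreasing along the flow. This gives the certificate.

For the second claim, let $z=S_hy$. Convexity gives
$$
\|x-h\nabla f(x)-z\|^2\le\|z-x\|^2+2h\big(f(z)-f(x)\big)+h^2\|\nabla f(x)\|^2.
$$
The certificate of $(y,z)$ at the point $x$ bounds the first two terms on the right by $\|x-y\|^2-h^2\|\nabla f(z)\|^2$. ∎
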